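\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{A Sharp Lower Bound on the Convergence Rate of the Tail Risk Equivalent Level Transition for Three or More $L_p$-quantiles}
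\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tail Risk Equivalent Level Transition (TRELT) of \cite{ZH} converts the level of an $L_q$-quantile into the level at which an $L_p$-quantile takes the same value. For a heavy-tailed loss $X$ with extreme value index $\gamma$ and the moments needed to define these risk measures, its coefficient converges to a ratio of Beta functions. We determine how fast this convergence can be. For two orders, we construct distributions whose coefficient equals its limit on a whole tail region. For three or more orders no such distribution exists: the largest relative error beyond a large threshold $x$ is at least a constant times $\max\{x^{-2},\Pp(|X|>x)\}$. No second-order condition is assumed. We also find the smallest possible upper limit of the normalized error, assuming $\E[X_-^2]<\infty$ when $\gamma\le1/2$, and construct distributions that attain it. For $\gamma<1/2$ the bound is an explicit multiple of $\Var(X)/x^2$. Finally, for an interval of orders and $\E[X_-^2]<\infty$, a sharp bound of the same order holds along a sequence of thresholds even if $\gamma$ is replaced by the best value at each threshold. This limits the accuracy, uniformly over such an interval, of every plug-in estimator of the coefficient.
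\end{abstract}

\section{Introduction}

When one risk measure replaces another in a capital calculation, the confidence level has to be adjusted. It is convenient if the adjustment amounts to multiplying the tail probability by a fixed number. For Value-at-Risk (VaR) and Expected Shortfall the multiplier is the PELVE of \cite{LW}. It is exactly constant for generalized Pareto distributions, and \cite{ALW} found further distributions with this property.

\cite{ZH} introduced the corresponding multiplier for the $L_p$-quantiles of \cite{Chen}, a family that contains VaR ($p=1$) and the expectile ($p=2$). Let $X$ have distribution function $F$, and put $\Gb_1=\Fb=1-F$ and
\[
\Gb_p(x)=\frac{\E[(X-x)_+^{p-1}]}{\E[|X-x|^{p-1}]},\qquad p>1 .
\]
The $L_p$-quantile $\theta_p(\tau)$ is the $\tau$-quantile of $1-\Gb_p$ (see \cite{Jones}). The coefficient of the Tail Risk Equivalent Level Transition (CTRELT) is the number $\Pi_{p,q}(\varepsilon)$ that solves $\theta_p(1-\Pi_{p,q}(\varepsilon)\varepsilon)=\theta_q(1-\varepsilon)$. For a heavy tail with extreme value index $\gamma$, Proposition 2.4 of \cite{ZH} gives
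\begin{equation}\label{eq:limit}
\lim_{\varepsilon\downarrow0}\Pi_{p,q}(\varepsilon)=\ell(\gamma,p,q):=\frac{B(p,\gamma^{-1}-p+1)}{B(q,\gamma^{-1}-q+1)},
\end{equation}
where $B$ is the Beta function. They use this limit to define the plug-in estimator $\ell(\hat\gamma,p,q)$ and an extrapolation method for extreme $L_p$-quantiles. They also caution that the plug-in estimator ignores the level, and they observe a bias in simulations.

The error in limits of this kind has been studied through second-order expansions; see \cite{DGS} and \cite{MSY}. Bias corrections based on such expansions are given by \cite{SU}. These results assume second-order regular variation. Moreover, the terms in the expansions can vanish or cancel, so they give no lower bound valid for all distributions. Indeed, the error can be zero. \cite{Koenker} found a distribution whose expectiles are its quantiles, and \cite{Zou} treated more general level conversions for that pair. Extending \cite{BBP}, \cite{BMP} showed that $\theta_p\equiv\theta_q$ for integer orders under the Student-$t$ distribution with $p+q-1$ degrees of freedom.

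This paper asks whether some distribution plays the role for $L_p$-quantiles that the Pareto distribution plays for PELVE and, if not, how close one can come. The answer depends on the number of orders. For any two admissible orders, \eqref{eq:limit} can be an identity on a tail region. For any three, every heavy-tailed distribution with the necessary moments has an error of at least $\varepsilon^{\min(2\gamma,1)+o(1)}$ at some tail level below $\varepsilon$. We identify the best constant along a sequence of levels, assuming a square integrable left tail if $\gamma\le1/2$. For an interval of orders and a square integrable left tail, we also show that letting the index depend on the level does not improve the rate. We know of no earlier lower bounds of this type.

The reason for the bound is as follows. The numerators of the functions $\Gb_p$ are Mellin convolutions of one measure, so they satisfy an exact linear identity. Constant coefficients would force the denominators to satisfy the same identity to leading order. They fail to do so by an amount that we bound below by a truncated variance of $X$. The use of Mellin convolutions and of rescaling along peaks comes from Mercerian theory (\cite{DS}; \cite{BGT}, Chapter 5). The sign-change arguments are those of total positivity \citep{Karlin}.

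Section \ref{sec2} states the construction for two orders and the lower bound for three. Section \ref{sec3} treats plug-in estimation, and Section \ref{sec4} concludes. The auxiliary results and all proofs are in the appendices.

\section{Accuracy of the Limiting Transition Between $L_p$-quantiles}\label{sec2}

Fix $\gamma>0$ and write $\alpha=1/\gamma$. Let $\cP\subset[1,1+\alpha)$ be a compact set of orders, with minimum $p_-$ and maximum $p_+>p_-$. We work under the two basic assumptions of \cite{ZH}.

\begin{assumption}[First-order regular variation]\label{ass:rv}
For every $u>0$, $\Fb(ux)/\Fb(x)\to u^{-\alpha}$ as $x\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:mom}
$\E[X_-^{p_+-1}]<\infty$.
\end{assumption}

We index the transition by the common value $x$ of the two risk measures, and write
\[
\Pi_{p,q}[x]=\Gb_p(x)/\Gb_q(x).
\]
This is a reparametrization: $\Pi_{p,q}(\varepsilon)=\Pi_{p,q}[\theta_q(1-\varepsilon)]$. When $q=1$, the reparametrization requires $F$ to be continuous and strictly increasing on a tail region, but our statements about $\Pi_{p,q}[x]$ do not. We allow the coefficient to lie on either side of $1$. The error in \eqref{eq:limit} is measured by
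\[
\Delta(x)=\sup_{p,q\in\cP}\left|\log\frac{\Pi_{p,q}[x]}{\ell(\gamma,p,q)}\right| .
\]
With two orders there is no lower bound.

\begin{theorem}[Two orders]\label{th:two}
Let $1\le q<p<1+\alpha$, and let $F_0$ be a distribution with compact support. There are distributions $F$, bounded below and arbitrarily close to $F_0$ in total variation, such that $x^{\alpha}\Fb(x)$ has a finite positive limit and $\Pi_{p,q}[x]=\ell(\gamma,p,q)$ for all sufficiently large $x$.
\end{theorem}

To describe what happens with three orders, let $X^{[x]}=\max\{-x,\min\{X,x\}\}$ and
\[
V(x)=\frac{\Var(X^{[x]})}{x^2},\qquad
W(x)=\begin{cases}V(x),&\gamma\le1/2,\\ \Fb(x),&\gamma>1/2.\end{cases}
\]
The function $x^2V(x)$ is nondecreasing and eventually positive, and $V(x)\ge(1-o(1))\Pp(|X|>x)$. Put $S=\{p-1:p\in\cP\}$, $z=\min\{\alpha,2\}$ and
\[
g(s)=\frac{B(s+1,\alpha+z-s)}{B(s+1,\alpha-s)},\qquad
K(s)=\begin{cases}s(s-1)/2,&\gamma\le1/2,\\[2pt]
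\alpha\int_0^\infty j_s(y)\,y^{-\alpha-1}\,dy,&\gamma>1/2,\end{cases}
\]
where $j_s(y)=|1-y|^s-1+(1+y)^{s-\alpha}-(1+y)^{-\alpha}$. Writing $\osc\phi=\sup_S\phi-\inf_S\phi$, define
\[
\cC(\gamma,\cP)=\min_{\lambda\in\R}\osc(K-\lambda g).
\]

\begin{theorem}[Three or more orders]\label{th:three}
Suppose $\cP$ has at least three elements.
\begin{enumerate}
\item[(a)] There is $C_0>0$, depending only on $\gamma$ and $\cP$, such that every $F$ satisfying Assumptions \ref{ass:rv} and \ref{ass:mom} has
\[
\sup_{y\ge x}\Delta(y)\ge C_0V(x)\quad\text{for all sufficiently large }x .
\]
\item[(b)] Suppose $F$ satisfies Assumptions \ref{ass:rv} and \ref{ass:mom}, and also $\E[X_-^2]<\infty$ if $\gamma\le1/2$. Then
\[
\limsup_{x\to\infty}\frac{\Delta(x)}{W(x)}\ge\cC(\gamma,\cP)>0 .
\]
For $\gamma\le1/2$ the constant is
\begin{equation}\label{eq:explicit}
\cC(\gamma,\cP)=\max_{p\in\cP}\frac{(p-p_-)(p_+-p)}{2-\gamma(p_-+p_+-3)} .
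\end{equation}
\item[(c)] Some $F$ that is bounded below and satisfies Assumption \ref{ass:rv} has $\Delta(x)/W(x)\to\cC(\gamma,\cP)$.
\end{enumerate}
\end{theorem}

In the setting of (b), $W(\theta_q(1-\varepsilon))=\varepsilon^{\min(2\gamma,1)+o(1)}$. This is therefore the best rate that any distribution achieves in \eqref{eq:limit} for three orders simultaneously.

\begin{example}[VaR, expectile and $L_3$-quantile]
For $\cP=\{1,2,3\}$ and $\gamma<1/2$, the sharp bound is
\[
\limsup_{x\to\infty}x^2\Delta(x)\ge\frac{\Var(X)}{2-\gamma}.
\]
For $\cP=\{1.8,2,2.4\}$ and $\gamma=1/3$, one of the simulation designs in \cite{ZH}, the right-hand side is $\Var(X)/20$.
\end{example}

Part (a) also shows that a heavy left tail slows the convergence, and that no choice of right tail can compensate for it. The expansion in Proposition A.3 of \cite{ZH} has no left-tail term, and it needs correction on this point. For the Student-$t_2$ distribution it gives a nonzero term of order $1/\theta_1$ in $\theta_2/\theta_1-1$, although $\theta_2\equiv\theta_1$. We do not use that expansion.

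The same argument gives an exact relation between any two transitions.

\begin{proposition}\label{pro:var}
Suppose Assumptions \ref{ass:rv} and \ref{ass:mom} hold, $\gamma<1/2$ and $\Var(X)<\infty$. Let $q<p$ and $q'<p'$ belong to $\cP$. Suppose that
\[
d=\lim_{x\to\infty}\frac{x^2}{p-q}\log\frac{\Pi_{p,q}[x]}{\ell(\gamma,p,q)}
\]
and the corresponding limit $d'$ for $(p',q')$ exist and are finite. Then
\[
\{2-\gamma(p'+q'-3)\}\,d-\{2-\gamma(p+q-3)\}\,d'=(p'+q'-p-q)\Var(X).
\]
\end{proposition}

\begin{example}[Student-$t$ distribution]
Under the moment and tail conditions of Proposition \ref{pro:var}, two transitions can both have error $o(x^{-2})$ only if $p+q=p'+q'$. This exception occurs. By \cite{BMP}, the $t_4$ distribution has $\Pi_{4,1}\equiv\Pi_{3,2}\equiv1$. Thus three orders cannot be replaced by two arbitrary pairs in Theorem \ref{th:three}.
\end{example}

\section{Plug-in Estimation of the CTRELT}\label{sec3}

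Theorem \ref{th:three} compares the CTRELT with $\ell$ at the true index. A biased estimator $\hat\gamma$ might do better, because its bias could offset the error in \eqref{eq:limit}. Level-dependent indices are used in this way in the penultimate approximation of maxima \citep{GH}. To cover all estimators at once, we allow the best index at each threshold:
\[
\widetilde\Delta(x)=\inf_{0<\gamma'<1/(p_+-1)}\ \sup_{p,q\in\cP}\left|\log\frac{\Pi_{p,q}[x]}{\ell(\gamma',p,q)}\right| .
\]
Let $\psi=\Gamma'/\Gamma$, and define
\[
\widetilde\cC(\gamma,\cP)=\min_{\lambda,\eta\in\R}\osc\{K-\lambda g-\eta\,\psi(\alpha-\cdot)\}.
\]

\begin{theorem}\label{th:free}
Let $\cP$ be the interval $[p_-,p_+]$. If $F$ satisfies Assumptions \ref{ass:rv} and \ref{ass:mom} and $\E[X_-^2]<\infty$, then
\[
\limsup_{x\to\infty}\frac{\widetilde\Delta(x)}{W(x)}\ge\widetilde\cC(\gamma,\cP)>0 .
\]
For some such $F$, the upper limit equals $\widetilde\cC(\gamma,\cP)$.
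\end{theorem}

\begin{corollary}\label{cor}
Suppose the conditions of Theorem \ref{th:free} hold, and let
\[
\min\Big\{\frac{4\gamma}{1+4\gamma},\frac23\Big\}<r<1 .
\]
There are thresholds $x_n$ with $k_n:=n\Fb(x_n)\sim n^r$, and a deterministic subsequence along which
\[
\sqrt{k_n}\,\sup_{p,q\in\cP}\left|\log\frac{\ell(\hat\gamma_n,p,q)}{\Pi_{p,q}[x_n]}\right|\longrightarrow\infty
\]
for every estimator $\hat\gamma_n$ with values in $(0,1/(p_+-1))$ and every realization of the data.
\end{corollary}

Theorem 3.1 of \cite{ZH} centers the plug-in estimator at $\ell(\gamma,p,q)$. It permits $k_n=n^r$ with $r$ close to $1$ when the second-order parameter is sufficiently negative. Corollary \ref{cor} shows that, uniformly over an interval of orders, this range cannot be kept when the target is the coefficient itself. No further assumption on the tail can restore it.

\section{Conclusion}\label{sec4}

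A single transition between $L_p$-quantiles can be exactly constant on a tail region. For three orders, regular variation and the basic moment condition already force an error of order at least $\max\{x^{-2},\Pp(|X|>x)\}$ beyond the threshold $x$. The bounds concern approximations of the form $\ell(\cdot,p,q)$. They do not apply to estimators that also estimate the absolute moments $\E|X-x|^{p-1}$, such as the empirical CTRELT of \cite{ZH}. We have not determined which finite sets of orders can replace the interval in Theorem \ref{th:free}.

\appendix

\section{Auxiliary results}

Write $a=\min S$ and $c=\max S$, so that $0\le a<c<\alpha$. We use the conventions $u_+^0=1_{\{u>0\}}$ and $|u|^0=1$, and $C$ denotes a constant that may change. Put
\[
B_s=\alpha B(s+1,\alpha-s),\qquad e_s(x)=\log\{\Gb_{s+1}(x)/B_s\}.
\]
Then $\log\{\Pi_{p,q}[x]/\ell(\gamma,p,q)\}=e_{p-1}(x)-e_{q-1}(x)$ and $\Delta(x)=\osc e_\cdot(x)$. Let $\omega(y)=y^2$ for $|y|\le1$ and $\omega(y)=|y|^c$ otherwise.

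\subsection{An exact identity and its kernel}

For $s\in[0,\alpha)$, let $T_s\sim\mathrm{Beta}(\alpha-s,s+1)$. Its density is $f_s(t)=\alpha t^{\alpha-1}(1/t-1)^s/B_s$, and $g(s)=\E T_s^z$. For $r<s$, set $H_{rs}(t)=\Pp(T_s\le t)-\Pp(T_r\le t)$. This is asymptotic to a positive multiple of $t^{\alpha-s}$ as $t\downarrow0$. Integration by parts gives
\begin{equation}\label{eq:mom}
\int_0^1t^\zeta H_{rs}(t)\frac{dt}t=\frac{\E T_r^\zeta-\E T_s^\zeta}{\zeta},\qquad \zeta>0 .
\end{equation}
For $\zeta=1$ this equals $(s-r)/(\alpha+1)$. For $\zeta=2$ it equals $(s-r)(2\alpha+1-r-s)/\{2(\alpha+1)(\alpha+2)\}$.

Given $s_1<s_2$ and $s_3<s_4$ in $S$, define for functions $\phi_s(t)$ of $(s,t)$
\[
\Lambda[\phi]=\int_0^1\big\{(\phi_{s_4}-\phi_{s_3})H_{s_1s_2}-(\phi_{s_2}-\phi_{s_1})H_{s_3s_4}\big\}(t)\,\frac{dt}t .
\]
The functional $\Lambda$ vanishes on functions that do not depend on $s$, and $\Lambda[st]=0$ by \eqref{eq:mom}. The \emph{triple case} is $(s_1,s_2,s_3,s_4)=(a,b,b,c)$ with $b\in S\cap(a,c)$. In that case \eqref{eq:mom} gives, for any function $k$ on $S$,
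\begin{equation}\label{eq:gap}
\Lambda[t^zk(s)]=\gap_k(b)\int_0^1t^zH_{ac}(t)\frac{dt}{t},
\end{equation}
where
\[
\gap_k(b)=\frac{\{g(b)-g(c)\}k(a)+\{g(a)-g(b)\}k(c)}{g(a)-g(c)}-k(b).
\]
Note that $g'<0$, since $g$ is a positive multiple of $\Gamma(\alpha+z-s)/\Gamma(\alpha-s)$.

\begin{lemma}\label{lem:id}
\begin{enumerate}
\item[(a)] $H_{rs}>0$ on $(0,1)$, and $H_{bc}/H_{ab}$ is strictly decreasing for $a<b<c$.
\item[(b)] Suppose $\E Y_+^{c'}<\infty$ for some $c'>c$, and let $v_s(t)=t^{-\alpha}\E(tY-1)_+^s/B_s$. Then $\Lambda[v]=0$.
\item[(c)] $\Lambda[(1+ty)^{s-\alpha}]=0$ for every $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Descartes' rule of signs, a nontrivial linear combination of $m$ of the $f_s$ has at most $m-1$ zeros in $(0,1)$. Each $H_{rs}$ vanishes at $0$ and $1$. By Rolle's theorem, $H_{rs}$ has no zero in $(0,1)$, and $H_{bc}-\lambda H_{ab}$ has at most one for each $\lambda$. So $H_{bc}/H_{ab}$ is continuous and injective. It tends to $\infty$ at $0$, and hence decreases.

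(b) Since $(tY-1)_+^s\le(tY_+)^{c'}$, Fubini's theorem reduces the claim to a constant $Y=y>1$. Then $v_s(t)=0$ for $t\le1/y$. For $t>1/y$ we have $v_s(t)=y^\alpha uf_s(u)/\alpha$, where $u=1/(ty)$. The map $t\mapsto u$ is an involution of $[1/y,1]$ that preserves $dt/t$. Applying it to the second term of $\Lambda$ gives
\[
\alpha y^{-\alpha}\Lambda[v]=\int_{1/y}^1\big\{uH_{s_3s_4}'(u)H_{s_1s_2}(t)-tH'_{s_1s_2}(t)H_{s_3s_4}(u)\big\}\frac{dt}t
=-\big[H_{s_1s_2}(t)H_{s_3s_4}(u)\big]_{t=1/y}^{t=1}=0 .
\]

(c) Apply (b) with $\Pp(Y>u)=\{(1+y)/(u+y)\}^\alpha$ for $u\ge1$. Then $v_s(t)=(1+y)^\alpha(1+ty)^{s-\alpha}$.
\end{proof}

\begin{lemma}\label{lem:convex}
On $[0,\alpha)$, $K$ is a strictly convex function of $g$. Consequently $\gap_K(b)>0$ for $a<b<c$, and $\cC(\gamma,\cP)=\max_{b\in S}\gap_K(b)$. For $\alpha\ge2$ this is \eqref{eq:explicit}.
\end{lemma}

\begin{proof}
We show that $K'/(-g')$ is strictly increasing. If $\alpha\ge2$, it is a positive multiple of $(2s-1)/(2\alpha+1-2s)$, which is increasing. Direct calculation then gives
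\[
\gap_K(b)=\frac{\alpha(b-a)(c-b)}{2\alpha+1-a-c}.
\]
If $\alpha=1$, then $g$ is affine and $j_s(y)$ is strictly convex in $s$.

In the remaining cases, let $\iota=1_{\{\alpha>1\}}$. Up to an additive constant, $K/\alpha=K_0+K_1$, where
\begin{align*}
K_0(s)&=\int_0^\infty\{|1-y|^s-1+\iota sy\}\,y^{-\alpha-1}dy,\\
K_1(s)&=\int_0^\infty\{(1+y)^{s-\alpha}-1-\iota(s-\alpha)y\}\,y^{-\alpha-1}dy=\Gamma(-\alpha)\frac{\Gamma(2\alpha-s)}{\Gamma(\alpha-s)} .
\end{align*}
Thus $K_1$ is a multiple of $g$. Fix $s$, and put $\kappa=-g''/g'=-K_1''/K_1'$ and $\sigma=|1-y|$. It suffices to prove that
\begin{equation}\label{eq:K0}
K_0''+\kappa K_0'=\int_0^\infty\{\sigma^s\log\sigma\,(\log\sigma+\kappa)+\iota\kappa y\}\,y^{-\alpha-1}dy>0 .
\end{equation}

Let $\alpha<1$, so that $\kappa<0$. The substitution $1+y=e^u$ turns $K_1''+\kappa K_1'=0$ into
\[
\int_0^\infty u(u+\kappa)\,e^{(s-2\alpha)u}(1-e^{-u})^{-\alpha-1}du=0 .
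\]
The integrand in \eqref{eq:K0} is positive for almost all $y<2$. On $y>2$, substitute $y=1+e^u$. This gives the last integrand multiplied by the increasing function $e^{\alpha u}\tanh(u/2)^{\alpha+1}$. Since $u+\kappa$ changes sign once, from negative to positive, this part of the integral is positive too.

Let $1<\alpha<2$. Then $K_1''$ is positive and increasing on $[0,\alpha]$, and $K_1'(\alpha)=-\Gamma(-\alpha)\Gamma(\alpha)<0$. Hence
\[
0<\kappa<-K_1''(\alpha)/K_1'(\alpha)=2\{\psi(\alpha)-\psi(1)\}<2 .
\]
The expression in braces in \eqref{eq:K0} is clearly positive unless $\sigma=e^{-u}$ with $0<u<\kappa$. In that case $y\ge1-\sigma\ge u-u^2/2$, so it is at least
\[
-u(\kappa-u)+\kappa(u-u^2/2)=u^2(1-\kappa/2)>0 .
\]

Finally, $\gap_K(b)=\gap_{K-\lambda g}(b)\le\osc(K-\lambda g)$ for every $\lambda$. Choose $\lambda$ so that $K-\lambda g$ takes equal values at $a$ and $c$. By convexity its oscillation is then $\max_{b\in S}\gap_K(b)$.
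\end{proof}

\begin{lemma}\label{lem:Psi}
The function $\Psi(y)=\Lambda[|1-ty|^s]$ is continuous and satisfies $|\Psi|\le C\omega$. Moreover:
\begin{enumerate}
\item[(a)] $\Psi(y)/y^2\to\Lambda[t^2s(s-1)/2]$ as $y\to0$;
\item[(b)] if $\alpha<2$, then $\alpha\int_0^\infty\Psi(y)y^{-\alpha-1}dy=\Lambda[t^\alpha K(s)]$;
\item[(c)] in the triple case, there are $C_1,\delta_0>0$ such that $\Psi\ge C_1\omega$ on $(-\infty,\delta_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity follows by dominated convergence. Taylor's formula and $\Lambda[1]=\Lambda[st]=0$ give (a), and the bound $|\Psi|\le C\omega$ follows. For $y>0$, Lemma \ref{lem:id}(c) gives $\Psi(y)=\Lambda[j_s(ty)]$. Since $|j_s|\le C\omega$, Fubini's theorem yields (b).

In the triple case the limit in (a) is
\[
\frac{\alpha(b-a)(c-b)(c-a)}{2(\alpha+1)(\alpha+2)}>0 .
\]
Also $\Psi(-y)/y^c\to\int_0^1t^{c-1}H_{ab}(t)\,dt>0$ as $y\to\infty$. It remains to show that $\Psi(-y)>0$ for each $y>0$. Put $\sigma=1+ty$ and
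\[
J(t)=\sigma^{-\alpha}(\sigma^b-\sigma^a)H_{ab}(t)\left\{\frac{\sigma^c-\sigma^b}{\sigma^b-\sigma^a}-\frac{H_{bc}(t)}{H_{ab}(t)}\right\}.
\]
Then $\Psi(-y)=\int_0^1\sigma^\alpha J\,dt/t$, while $\int_0^1J\,dt/t=0$ by Lemma \ref{lem:id}(c). The first ratio in braces equals $\int_0^{c-b}\sigma^udu\big/\int_0^{b-a}\sigma^{-u}du$, which increases with $t$. The second ratio decreases. So $J$ changes sign exactly once, from negative to positive, at some $t_0$. Therefore
\[
\Psi(-y)=\int_0^1\{(1+ty)^\alpha-(1+t_0y)^\alpha\}J(t)\frac{dt}t>0 .\qedhere
\]
\end{proof}

\subsection{A relation between the errors}

In this subsection Assumptions \ref{ass:rv} and \ref{ass:mom} hold. We use the following facts from Sections 1.5 and 1.6 of \cite{BGT}. Potter's bound states that $\Fb(ux)/\Fb(x)\le2u^{\delta-\alpha}$ for any fixed $\delta>0$, all $u\ge1$ and all large $x$. It implies $\E(X-x)_+^s\sim B_sx^s\Fb(x)$. Hence $\Gb_{s+1}\sim B_s\Fb$ for $s\in S$, which gives \eqref{eq:limit}. By Karamata's theorem,
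\[
\E[X^2;0<X\le x]\sim\frac{\alpha}{2-\alpha}\,x^2\Fb(x)\qquad\text{if }\alpha<2 .
\]
If $\alpha\ge2$, then $\Var(\min\{X_+,x\})$ is slowly varying and of larger order than $x^2\Fb(x)$. It is at most $\Var(X^{[x]})$, so $\Fb=o(V)$ when $\alpha\ge2$. Also, $W$ is regularly varying with index $-z$ if $\alpha<2$ or $\E[X_-^2]<\infty$.

We center the loss separately at each threshold. Let $\mu_x=\E X^{[x]}$, which is $o(x)$. For large $x$ and $0<t\le1$, put
\[
Y_x=\frac{X-\mu_x}{x-\mu_x},\qquad x_t=\mu_x+\frac{x-\mu_x}t,\qquad m_s(t)=\E|1-tY_x|^s,\qquad\Omega(x)=\E\,\omega(Y_x).
\]
Then $x_t\ge x$, $x_t\sim x/t$ uniformly in $t$, and $\Omega(x)\to0$. The variable $Z_x=(X^{[x]}-\mu_x)/(x-\mu_x)$ has mean zero. For large $x$ it satisfies $|Z_x|\le2$ and equals $Y_x$ on $\{|Y_x|\le1/2\}$. Hence $|\E Y_x^{[1]}|\le12\,\Omega(x)$ and
\begin{equation}\label{eq:V}
V(x)\sim\E Z_x^2\le16\,\Omega(x).
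\end{equation}
Since $\big||1-ty|^s-1+st\,y^{[1]}\big|\le C\omega(y)$, we also obtain
\begin{equation}\label{eq:m}
m_s(t)=1+O(\Omega(x))\quad\text{uniformly in }s\in S,\ t\in(0,1].
\end{equation}

\begin{proposition}\label{pro:rule}
Let $D(x)=\sup_{y\ge x}\max\{|e_{s_2}(y)-e_{s_1}(y)|,|e_{s_4}(y)-e_{s_3}(y)|\}$. As $x\to\infty$,
\begin{equation}\label{eq:rule}
\Lambda[e_s(x_t)]+\E\Psi(Y_x)=o\big(D(x)+\Omega(x)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $v_s$ be as in Lemma \ref{lem:id}(b), with $Y=Y_x$. Since $tY_x-1=(X-x_t)/(x_t-\mu_x)$, we have
\[
t^\alpha v_s(t)=m_s(t)\exp\{e_s(x_t)\}\sim\Fb(x_t)
\]
uniformly in $t$. Fix $0<\delta<\alpha-c$. Then $v_s(t)/\Fb(x)$ tends to $1$ for each $t$ and is at most $Ct^{-\delta}$. The mean value theorem and \eqref{eq:m} give
\[
\frac{v_{s_2}(t)-v_{s_1}(t)}{\Fb(x)}=r_x(t)\big\{e_{s_2}(x_t)-e_{s_1}(x_t)+m_{s_2}(t)-m_{s_1}(t)+O(\Omega(x)^2)\big\},
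\]
where $r_x(t)\to1$ and $0\le r_x(t)\le Ct^{-\delta}$. The same holds for $(s_3,s_4)$. The braces are $O(D(x)+\Omega(x))$ uniformly in $t$. Both kernels $H$ are $O(t^{\alpha-c})$, so $\int_0^1|r_x-1|H\,dt/t\to0$. Now use $\Lambda[v]=0$ and $\Lambda[m]=\E\Psi(Y_x)$.
\end{proof}

\begin{lemma}\label{lem:EPsi}
\begin{enumerate}
\item[(a)] In the triple case, $\E\Psi(Y_x)\ge C_2\Omega(x)$ for large $x$, where $C_2>0$ depends only on $\alpha,a,b,c$.
\item[(b)] In the triple case with $\alpha<2$, $\liminf\E\Psi(Y_x)/W(x)\ge\Lambda[t^zK(s)]$.
\item[(c)] If $\E[X_-^2]<\infty$, then $\Omega=O(W)$ and $\E\Psi(Y_x)/W(x)\to\Lambda[t^zK(s)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi\in\{\Psi,\omega\}$ and $\delta>0$, regular variation and Potter's bound give
\begin{equation}\label{eq:tail}
\E[\phi(Y_x);Y_x>\delta]/\Fb(x)\to\alpha\int_\delta^\infty\phi(y)y^{-\alpha-1}dy .
\end{equation}

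Let $\alpha\ge2$. These expectations are then $o(V)$, and hence $o(\Omega)$, so Lemma \ref{lem:Psi}(c) gives (a). In (c), $X_-$ has a finite moment of order $\max\{c,2\}$. Therefore $\E[\omega(Y_x);Y_x<-\delta]=o(x^{-2})=o(V)$. Comparison with $Z_x$ now shows that $\E[Y_x^2;|Y_x|\le\delta]\sim V(x)$ for each $\delta\le1/2$. Lemma \ref{lem:Psi}(a) gives (c) on letting $\delta\downarrow0$.

Let $\alpha<2$. In the triple case $\Lambda[t^\alpha K]>0$, by \eqref{eq:gap} and Lemma \ref{lem:convex}. By Lemma \ref{lem:Psi}(b), both limits in \eqref{eq:tail} are positive for small $\delta\le\delta_0$. Together with Lemma \ref{lem:Psi}(c) this gives (a), and letting $\delta\downarrow0$ gives (b). In (c) we have $|\mu_x|\le x^{(1-\alpha)_++o(1)}$, so $\mu_x^2=o(x^2\Fb(x))$. Since $\omega(y)\le y^2$, for large $x$,
\[
\E[\omega(Y_x);Y_x\le\delta]\le3x^{-2}\{\E[X^2;X\le2\delta x]+\mu_x^2\}\le\{C\delta^{2-\alpha}+o(1)\}\Fb(x).
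\]
Combining this with \eqref{eq:tail} and letting $\delta\downarrow0$ proves (c).
\end{proof}

\subsection{The extremal distributions}

\begin{lemma}\label{lem:ext}
For every $\lambda\in\R$ there is a distribution, bounded below and satisfying Assumption \ref{ass:rv}, for which $\osc\{e_\cdot(x)/W(x)+K-\lambda g\}\to0$.
\end{lemma}

\begin{proof}
Give $F$ the density $\alpha x^{-\alpha-1}\{1+h(x)\}$ beyond a large $x_0$. Place the remaining mass on a bounded subset of $(-\infty,x_0]$ so as to meet the side condition below, where $\lambda'\in\R$ is a parameter.
\[
\begin{array}{l|l|l}
\text{range}&h(x)&\text{side condition}\\\hline
\alpha>2&\lambda'x^{-2}&\E X=0,\ \Var(X)=1\\
\alpha=2&2\lambda'x^{-2}\log x&\E X=0\\
1<\alpha<2&\lambda'x^{-\alpha}&\E X=0\\
\alpha=1&(\lambda'+2\log x)/x&\mu_x-\log x\to0\\
\alpha<1&\lambda'x^{-\alpha}&\text{none}
\end{array}
\]
For large $x$,
\begin{align*}
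\E(X/x-1)_+^s&=B_sx^{-\alpha}\{1+\E h(x/T_s)\},\\
\E|1-X/x|^s&=1-s\mu_x/x+\E\phi_s(X/x),
\end{align*}
where $\phi_s(y)=|1-y|^s-1+sy^{[1]}$ and $|\phi_s|\le C\omega$. The ratio $\E\phi_s(X/x)/W(x)$ converges uniformly on $S$. If $\alpha\ge2$, the limit is $K(s)$, by Taylor's formula and $\Fb=o(V)$. If $\alpha<2$, it is $\alpha\int_0^\infty\phi_s(y)y^{-\alpha-1}dy$, by dominated convergence applied to the density.

For $\alpha\ne1$, $\E h(x/T_s)/W(x)\to\lambda'g(s)$ uniformly. Also $\mu_x/\{xW(x)\}$ tends to $0$ if $\alpha\ge2$, and to $1/(1-\alpha)$ otherwise. For $\alpha=1$,
\[
x\,\E h(x/T_s)=\lambda'g(s)+(1-s)\log x-2\E[T_s\log T_s],
\]
and the term $-s\log x$ cancels against $s\mu_x$ in $e_s(x)$.

Thus in every case $\osc\{e_\cdot(x)/W(x)+K_2-\lambda'g\}\to0$, for a function $K_2$ that does not depend on $\lambda'$. Proposition \ref{pro:rule} and Lemma \ref{lem:EPsi}(c) give $\Lambda[t^z(K-K_2+\lambda'g)]=0$ in every triple case. By \eqref{eq:gap}, $K-K_2$ is an affine function of $g$ on $S$. A suitable $\lambda'$ therefore gives the claim.
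\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:two}]
Here $a=q-1$ and $c=p-1$. Fix $0<\delta<\min\{\alpha,1\}$. Let $\cH^r$ be the space of functions $h$ on $(0,\infty)$ for which $u\mapsto e^{\delta u}h(e^u)$ lies in the Sobolev space $H^r(\R)$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(0,1/2]$ and to $1$ on $[1,\infty)$. For $r\ge1$, $H^r(\R)$ is an algebra of bounded functions. Hence $|h(x)|\le C\|h\|_{\cH^r}x^{-\delta}$, and $(h_1,h_2)\mapsto\chi h_1h_2$ is a bounded bilinear map on $\cH^r$.

The operator $P_sh(x)=\E h(x/T_s)$ acts in the variable $u$ as the Fourier multiplier $\E T_s^{\zeta}$, where $\zeta=\delta-i\xi$. This multiplier has no zeros, and by Stirling's formula its modulus is comparable to $(1+|\xi|)^{-s-1}$. So $P_s:\cH^1\to\cH^{s+2}$ is an isomorphism. With $R\sim\mathrm{Beta}(\alpha-c,c-a)$, we have $\E T_c^\zeta=\E T_a^\zeta\,\E R^\zeta$ and $|\E R^\zeta|\le\E R^\delta<1$. Thus $P_a-P_c:\cH^1\to\cH^{a+2}$ is an isomorphism as well.

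Let $X_0\sim F_0$, and let $F_\eta$ be the law of $\eta X_0$ for small $\eta>0$. For $h\in\cH^1$ put $\varphi_h(y)=\alpha y^{-\alpha}\chi(y)\{1+h(y)\}$, which lies in $\cH^1$. Consider the signed measure of total mass one
\[
F(dy)=\Big(1-\eta\int_0^\infty\varphi_h(u)\frac{du}u\Big)F_\eta(dy)+\eta\,\varphi_h(y)1_{\{y>0\}}\frac{dy}y ,
\]
and let $n_s(x)=\int(|1-y/x|^s-1)F(dy)$. We claim that $h\mapsto\chi n_s$ is an affine map from $\cH^1$ to $\cH^{s+2}$ whose constant and linear parts have norm $O(\eta)$.

On $x\ge1/2$, the integral against $F_\eta$ and all its derivatives in $\log x$ are $O(\eta/x)$. This suffices because $\delta<1$. The remaining contribution to $n_s(x)$ is $\eta$ times
\[
\int_0^\infty\{(1-u)_+^s-1\}\varphi_h(xu)\frac{du}u+B_sx^{-\alpha}P_s[\chi(1+h)](x).
\]
The first term applies to $\varphi_h$ the multiplier $\Gamma(s+1)\Gamma(-\zeta)/\Gamma(s+1-\zeta)$, which is $O((1+|\xi|)^{-s-1})$. In the second term, $P_s[\chi h]\in\cH^{s+2}$, the function $P_s\chi$ and its derivatives in $\log x$ are bounded, and $\chi x^{-\alpha}\in\cH^{s+2}$. The claim follows.

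Now consider the equation
\[
h=(P_a-P_c)^{-1}\big[\chi^2\{n_a(1+P_ch)-n_c(1+P_ah)\}\big].
\]
On the unit ball of $\cH^1$, the right-hand side has norm and Lipschitz constant $O(\eta)$. For small $\eta$ it therefore has a fixed point $h$ of norm $O(\eta)$. The corresponding $F$ is a probability distribution with $\Fb(x)\sim\eta x^{-\alpha}$. For $x\ge1$,
\[
\exp\{e_s(x)\}=\eta x^{-\alpha}\,\frac{1+P_sh(x)}{1+n_s(x)},
\]
and the fixed point equation says that $e_a(x)=e_c(x)$. Dividing $X$ by $\eta$ preserves this equality for large $x$, and gives a distribution within $O(\eta)$ of $F_0$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
Fix $b\in S\cap(a,c)$ and use the triple case, in which $H_{ab}+H_{bc}=H_{ac}$. By \eqref{eq:rule} and Lemma \ref{lem:EPsi}(a),
\begin{equation}\label{eq:coerce}
\{C_2-o(1)\}\,\Omega(x)\le\Big\{\int_0^1H_{ac}(t)\frac{dt}t+o(1)\Big\}D(x).
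\end{equation}
Since $D(x)\le\sup_{y\ge x}\Delta(y)$, part (a) follows from \eqref{eq:V}.

For (b), we may assume that $L=\limsup\Delta/W$ is finite. Then $D=O(W)$, and $\Omega=O(W)$ by \eqref{eq:coerce}. Also $W(x_t)/W(x)\to t^z$ boundedly. Divide \eqref{eq:rule} by $W(x)$ and apply Lemma \ref{lem:EPsi}(b) or (c). This gives
\[
\Lambda[t^zK(s)]\le L\int_0^1t^zH_{ac}(t)\frac{dt}t .
\]
By \eqref{eq:gap}, $L\ge\gap_K(b)$. Maximizing over $b$ and using Lemma \ref{lem:convex} proves (b). Part (c) is Lemma \ref{lem:ext}, with $\lambda$ a minimizer in the definition of $\cC(\gamma,\cP)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:var}]
Take $(s_1,s_2,s_3,s_4)=(q-1,p-1,q'-1,p'-1)$. Put $u=p+q-3$, $u'=p'+q'-3$ and $\sigma^2=\Var(X)$. Here $W(x)\sim\sigma^2x^{-2}$ and $D(x)=O(x^{-2})$. Multiply \eqref{eq:rule} by $x^2$, and use Lemma \ref{lem:EPsi}(c) and \eqref{eq:mom} with $\zeta=2$. After cancelling a common factor, we obtain
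\[
(d'+\sigma^2u'/2)(2\alpha-u)=(d+\sigma^2u/2)(2\alpha-u').
\]
Hence $(2\alpha-u')d-(2\alpha-u)d'=\alpha\sigma^2(u'-u)$. Division by $\alpha$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
We may assume that $L=\limsup\widetilde\Delta/W$ is finite. Choose $\alpha_y>c$, measurably in $y$, such that
\begin{equation}\label{eq:fit}
\osc\{\log\Gb_{s+1}(y)-\log B(s+1,\alpha_y-s)\}\le\{L+o(1)\}W(y).
\end{equation}
The ratio $B(c+1,\beta-c)/B(a+1,\beta-a)$ is continuous and strictly decreasing in $\beta$, so $\alpha_y\to\alpha$. The main task is to show that $\alpha_y-\alpha=O(W(y))$. Recall from Lemma \ref{lem:EPsi}(c) that $\Omega=O(W)$.

\emph{Step 1: local Pareto approximation.} Let $A(x)$ and $\beta(x)$ attain
\[
N(x)=\min_{A,\beta}\ \sup_{x\le y\le4x}|\log\Gb_{a+1}(y)-A+\beta\log(y-\mu_x)| ,
\]
and put $M(x)=W(x)+\sup_{y\ge x}N(y)$. By regular variation, $M(x)\to0$ and $\beta(x)\to\alpha$. For $x'\ge x$,
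\[
|\mu_{x'}-\mu_x|\le x'\,\Pp(|X|>x)\le Cx'W(x).
\]
So on $[2^kx,2^{k+2}x]$, for $k\ge0$, the function $\log\Gb_{a+1}(y)$ is within $CM(x)$ of $A(2^kx)-\beta(2^kx)\log(y-\mu_x)$. On the overlap of consecutive intervals, these affine functions of $\log(y-\mu_x)$ differ by $O(M(x))$ in value, and hence in slope. Summing over $k$, we get for $y\ge x$
\begin{equation}\label{eq:chain}
\begin{gathered}
|\beta(2x)-\beta(x)|\le CM(x),\\
|\log\Gb_{a+1}(y)-A(x)+\beta(x)\log(y-\mu_x)|\le CM(x)\{1+\log^2(y/x)\}.
\end{gathered}
\end{equation}

Write $\beta=\beta(x)$, and define
\[
w_s(t)=e^{-A(x)}(x_t-\mu_x)^\beta\,\frac{B(a+1,\beta-a)}{B(s+1,\beta-s)}\,\E(tY_x-1)_+^s,\qquad h_x(t)=\frac{w_a(t)-1}{M(x)} .
\]
Fix $0<\delta<\alpha-c$. By \eqref{eq:m} and \eqref{eq:chain}, $|\log w_a(t)|\le CM(x)(1+\log^2t)$. Potter's bound gives $w_a(t)\le Ct^{-\delta/2}$. Since $|w-1|\le|\log w|\max\{1,w\}$, it follows that $|h_x(t)|\le Ct^{-\delta}$.

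For $s>a$, let $R_{s,\beta}\sim\mathrm{Beta}(\beta-s,s-a)$. The formula
\[
\int_1^\infty(u-1)^{s-a-1}(y-u)_+^a\,du=B(s-a,a+1)(y-1)_+^s
\]
gives $w_s(t)=\E w_a(tR_{s,\beta})$, that is,
\begin{equation}\label{eq:smooth}
w_s(t)=1+M(x)\,\E h_x(tR_{s,\beta}).
\end{equation}
On the other hand, \eqref{eq:fit} at $y=x_t$ and \eqref{eq:m} give, uniformly in $s\in S$ and $t\in(0,1]$,
\begin{equation}\label{eq:profile}
\log w_s(t)=\xi_x(t)+(\alpha_{x_t}-\beta)\{\psi(\alpha-s)+o(1)\}+O(W(x)),
\end{equation}
where $\xi_x(t)$ does not depend on $s$.

\emph{Step 2: $N=O(W)$.} Suppose that $N(x')/W(x')\to\infty$ along a sequence $x'\to\infty$. Choose $x\ge x'$ with $N(x)\ge\frac12\sup_{y\ge x'}N(y)$. Along these $x$, we have $W(x)=o(M(x))$ and eventually $M(x)\le3N(x)$. Pass to a subsequence along which $t^\delta h_x$ converges weak-$*$ in $L^\infty(0,1)$, say to $t^\delta h$.

Fix $s>a$. By Scheff\'e's lemma, the density of $tR_{s,\beta}$ depends continuously on $(t,\beta)$ in $L^1(u^{-\delta}du)$. By \eqref{eq:smooth}, $M(x)^{-1}\log w_s(t)$ therefore converges to the continuous function $\E h(tR_{s,\alpha})$, locally uniformly on $(0,1]$.

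Apply \eqref{eq:profile} with two different values $s>a$. It follows that $\xi_x(t)/M(x)$ and $(\alpha_{x_t}-\beta)/M(x)$ converge locally uniformly to continuous functions $\xi(t)$ and $\eta(t)$. Now apply it with $s=a$. This shows that $h_x\to h$ locally uniformly, where we take $h=\xi+\eta\,\psi(\alpha-a)$.

Since $\E\log R_{s,\alpha}=\psi(\alpha-s)-\psi(\alpha-a)$, the limit of \eqref{eq:profile} at $t=1$ reads
\[
\E\big[h(R_{s,\alpha})-h(1)-\eta(1)\log R_{s,\alpha}\big]=0,\qquad a<s<c .
\]
Up to a positive factor, the left-hand side is a two-sided Laplace transform in the variable $\log(1/R_{s,\alpha}-1)$, evaluated at $s$. Uniqueness of that transform gives $h(t)=h(1)+\eta(1)\log t$. Therefore, on $[x,4x]$, $\log\Gb_{a+1}(y)$ is within $o(M(x))$ of an affine function of $\log(y-\mu_x)$. This contradicts $M(x)\le3N(x)$.

Thus $M=O(W)$. By \eqref{eq:chain}, $|\beta(x)-\alpha|\le C\sum_{k\ge0}W(2^kx)=O(W(x))$. Using \eqref{eq:smooth} and \eqref{eq:profile} at $t=1$, with $s=a$ and $s=c$, we also get $\alpha_x-\beta(x)=O(W(x))$.

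\emph{Step 3: the constant.} By Step 2 and \eqref{eq:fit}, the quantities
\[
\eta_x=\frac{\alpha_x-\alpha}{W(x)},\qquad \phi_x(s)=\frac{e_s(x)-e_a(x)}{W(x)}
\]
are uniformly bounded, and $\osc\{\phi_x-\eta_x\psi(\alpha-\cdot)\}\le L+o(1)$. Let $\bar\eta_T$ and $\bar\phi_T$ be their averages over $x\in[T,T^2]$ with respect to $dx/(x\log T)$. The averages satisfy the same inequality.

In each triple case, \eqref{eq:rule} and Lemma \ref{lem:EPsi}(c) give $\Lambda[t^z\{\phi_{x_t}(s)+K(s)\}]\to0$. The function $\mu_x$ is Lipschitz, with derivative $\Pp(X>x)-\Pp(X<-x)\to0$ almost everywhere. Hence $d\log x_t/d\log x\to1$ for fixed $t$, and the average of $\phi_{x_t}(s)$ is $\bar\phi_T(s)+o(1)$. Averaging, and using dominated convergence and \eqref{eq:gap}, we obtain
\[
\gap_{\bar\phi_T+K}(b)\to0\qquad\text{for every }b\in(a,c).
\]
Take $T\to\infty$ along a sequence for which $\bar\phi_T(c)$ and $\bar\eta_T$ converge. Since $\bar\phi_T(a)=0$, the function $\bar\phi_T+K$ converges pointwise on $S$ to an affine function of $g$. Passing to the limit in the oscillation bound gives $L\ge\widetilde\cC(\gamma,\cP)$.

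\emph{Step 4: positivity and sharpness.} Suppose $\widetilde\cC(\gamma,\cP)=0$. Then $K-\lambda g-\eta\psi(\alpha-\cdot)$ is constant on $S$ for some $\lambda$ and $\eta$. By analyticity it is constant on $(-1,\alpha)$. If $\alpha<2$ this is impossible, because $K(s)\to\infty$ as $s\downarrow-1$ while the other terms stay bounded. If $\alpha\ge2$, then $K$ and $g$ are polynomials, so letting $s\uparrow\alpha$ forces $\eta=0$. This contradicts Lemma \ref{lem:convex}.

Finally, let $(\lambda,\eta)$ attain $\widetilde\cC(\gamma,\cP)$. For the distribution in Lemma \ref{lem:ext}, the choice $1/\gamma'=\alpha-\eta W(x)$ gives $\limsup\widetilde\Delta/W\le\widetilde\cC(\gamma,\cP)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{th:free}, we can choose $y_j\to\infty$ with $\widetilde\Delta(y_j)\ge\widetilde\cC(\gamma,\cP)W(y_j)/2$, such that $n_j=\lceil\Fb(y_j)^{-1/(1-r)}\rceil$ is strictly increasing. Set $x_{n_j}=y_j$, and $x_n=\theta_1(1-n^{r-1})$ for all other $n\ge2$. Then $k_n\sim n^r$. With $\nu=\min\{2\gamma,1\}$, we have $W(y_j)=n_j^{-\nu(1-r)+o(1)}$. The assumption on $r$ says that $r/2>\nu(1-r)$. Hence $\sqrt{k_{n_j}}\,\widetilde\Delta(x_{n_j})\to\infty$, and this deterministic sequence is a lower bound for the quantity in the corollary.
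\end{proof}

\end{document}
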